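# Heavier Tails Can Restore Delay Stability under the Max-Weight Policy on an Open Set of Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a single-hop system of 61 queues, with multi-rate schedules and IID arrivals, in which making one flow heavier-tailed turns an infinite expected delay under Max-Weight scheduling into a finite one. Sixty flows have prescribed tails (light, or power laws of index 1.15 or 1.025). The last flow is either light-tailed or has a power-law tail of index $\beta\in(1,2)$. For every arrival rate vector in a nonempty *open* subset of the stability region, a designated queue with Bernoulli arrivals has finite expected steady-state delay if and only if the last flow is heavy-tailed with $\beta<410/401$.

Hence no criterion that is monotone in the tail indices can determine the delay stability regions of all multi-rate Max-Weight systems, even up to a set of measure zero. This applies to the fluid and jumping fluid criteria. The construction uses a sequence of scheduling decisions that cancels the mean arrival rates, whatever their values, while preserving the fluctuations around them.

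## 1. Introduction

We ask whether a queue under the Max-Weight policy [TE92] can benefit when the traffic at another queue becomes burstier, with all arrival rates held fixed. Our measure of performance is **delay stability**, that is, finiteness of the expected steady-state delay.

Markakis, Modiano, and Tsitsiklis [MMT12] studied three queues, the first of which receives heavy-tailed traffic. They showed that queue 2 is delay unstable if $\lambda_2>(1+\lambda_1-\lambda_3)/2$, and, under additional moment assumptions, delay stable if the inequality is reversed. Apart from its boundary, the delay stability region thus comes from a fluid calculation. They asked for a method that finds such regions in any switched queueing system.

Fluid-based conditions for general systems were developed in [MMT18]. The strongest published result that we know of is due to Sharifnassab and Tsitsiklis [ST23], who showed that several coordinated bursts may be needed to cause delay instability. Their *jumping fluid* model characterizes *robust* delay stability, a notion that requires bounded expected queue length under all small time-varying perturbations of the rates. They introduce this notion to avoid indeterminate boundary cases, and they expect other formulations not to give sharp conditions [ST23, Appendix A].

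All of these criteria are **monotone**: a queue that passes the test still passes it when a tail is made lighter. For the IID setting of [MMT12], one might hope that such a criterion is correct except at critical rates. We show that this is false.

Several related effects are known. Fluctuations during a burst determine the delay tail of a two-server queue at a critical load [BM15]. More variability can reduce waiting in a multi-server queue [W80]. Ordinary stability of a multiclass network can depend on distributions beyond their means [DHV04]. In our example the system is always stable, no rate is critical, and the heavier tail is what makes the expected delay finite.

We make three contributions.

1. We construct a Max-Weight system with multi-rate schedules, and an open set of rates, on which a queue is delay unstable if a certain flow is light-tailed or has tail index at least $410/401$ (Proposition 1).
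2. We prove that on the same set the queue is delay stable if that index lies in $(1,410/401)$ (Proposition 2).
3. We show that throughout this set the jumping fluid condition with constant rates holds, and its robust version fails (Corollary 1). For IID traffic, the former is therefore not sufficient, and the latter not necessary, on an open set of rates.

The renewal argument for instability follows [MMT12], and the use of several bursts follows [ST23]. The cancellation device was suggested by the spin echo of magnetic resonance [H50].

Section 2 describes the system and states the main theorem. Sections 3 and 4 prove its two halves, and Section 5 discusses its scope.

## 2. Model and Definitions

We write $[s,t)$ for the slots $s,\dots,t-1$, and $\|\cdot\|$ for the Euclidean norm. We let $\mathbf 1=(1,1,1)$, and $e_1,e_2,e_3$ are the unit vectors of $\mathbb R^3$. The letters $C,c$ denote positive constants that may depend on the arrival distributions and may change from line to line. We fix
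$$\eta=10^{-5},\qquad \Lambda=10^8,\qquad \kappa=\eta/\Lambda .$$

### 2.1 The queues and their dynamics

Time is slotted, and the vector of queue lengths satisfies
$$Q(t+1)=[Q(t)-S(t)]^++A(t),$$
where $S(t)$ is the schedule and $A(t)$ is the vector of arrivals. Service offered in excess of a queue's content is *wasted*. The 61 queues are:

- the **tagged queue**, of length $Q_0$;
- six **switches**, of lengths $H_1,\dots,H_6$;
- six **timers**, of lengths $F_1,\dots,F_6$;
- sixteen **triples** of queues.

Fifteen of the triples are **sensors**, with length vectors $X^{g,k}$. Here $g\in\{1,\dots,5\}$ is the *group* of the sensor and $k\in\{1,2,3\}$. The last triple is the **mask**, with length vector $X^*$.

Let $N$ be the total content of the timers and triples. The **reading** of a triple $X$ is
$$Z=w\cdot X,\qquad w=(1,1,-2).$$
Readings, arrivals, and rates of a triple carry its superscript when needed.

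### 2.2 The schedules and the Max-Weight policy

The schedules are divided into seven **modes**. Let
$$n_1=n_4=(0,1,-1),\qquad n_2=n_5=(1,-1,0),\qquad n_3=(1,0,-1).$$
The service offered in modes 0 to 5 is given in the table, together with a reference vector for mode 6.

| | tagged queue | switches | timers | each triple |
|---|---|---|---|---|
| mode 0 | 1 | 20 each | 20 each | $100\cdot\mathbf 1$ |
| mode $j\in\{1,\dots,5\}$ | 1 | 21 at $H_j$, 20 at the others | 0 at $F_1,\dots,F_j$, 20 at the others | $\mathbf 1\pm n_j$ |
| reference vector | 0 | 21 at $H_6$, 20 at the others | 0 | $(1,1,0)$ |

In modes 1 to 5, all $2^{16}$ choices of signs are allowed.

Let $\mathcal L$ consist of the following linear forms in $Q$, where $1\le j\le5$ and $(g,k)$ ranges over the sensors:
$$H_1-\Lambda N,\qquad H_{j+1}-2H_j,\tag{1}$$
$$F_j-F_{j+1}-F_1/100,\tag{2}$$
$$Z^{g,k}+Z^*,\qquad Z^{g,k}-Z^*.\tag{3}$$
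Let $G$ be the minimum of these forms.

The **blocking schedule** $\bar S$ is the reference vector plus $\eta$ at every queue except the tagged one. Mode 6 consists of $\bar S$ and one further schedule for each $\ell\in\mathcal L$, namely $\bar S-\kappa\ell$ with one unit of service added at the tagged queue. (We identify a form with its coefficient vector.)

Away from the tagged queue, each entry of a mode 6 schedule exceeds the reference vector by an amount in $[0,2\eta]$. The only schedule that does not serve the tagged queue is $\bar S$. All entries are rational, so a change of units makes them integers.

The Max-Weight policy chooses a schedule $S$ that maximizes the weight $Q(t)\cdot S$. Ties are broken by any fixed, possibly randomized, rule that depends only on $Q(t)$.

### 2.3 Assumptions on the traffic

The arrival processes, or *flows*, are nonnegative, integer-valued, IID over time, and mutually independent, with $\mathbb P(A_i(0)=0)>0$. We take them to be defined for all $t\in\mathbb Z$. A flow is **light-tailed** if it has finite variance. It has **tail index** $\nu\in(1,2)$ if $z^\nu\,\mathbb P(A_i(0)>z)$ has a positive finite limit as $z\to\infty$.

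| flow | distribution | nominal rate |
|---|---|---|
| tagged queue | Bernoulli | $1/2$ |
| each switch | tail index $a=1.15$ | $1$ |
| each timer | light-tailed | $1$ |
| the flows of sensor $(g,k)$ | tail index $\alpha=1.025$ | $3\cdot\mathbf 1+\eta e_k$ |
| second and third flows of the mask | light-tailed | $3$ |
| first flow of the mask (the **free flow**) | light-tailed, or tail index $\beta$ | $3$ |

We set $\beta=2$ when the free flow is light-tailed. Let $\mathcal U$ be the open set of rate vectors whose coordinates differ from the nominal ones by less than $\eta/8$. We always assume that the rate vector $\lambda=\mathbb E[A(0)]$ lies in $\mathcal U$.

For an interval $I=[s,t)$, let $A_i(I)=A_i[s,t)$ be the total arrivals of flow $i$ during $I$. Define
$$\tilde A_i[s,t)=A_i[s,t)-\lambda_i(t-s),\qquad \Theta_i(t)=\sup_{s\le t}\Big\{|\tilde A_i[s,t)|-\frac{t-s}{10}\Big\}.$$
We need three standard estimates.

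**Lemma 1: (Arrival estimates)** Let $y\ge1$.

(a) Suppose that $\mathbb P(A_i(0)>z)=O(z^{-\nu})$ with $\nu\in(1,2)$. (A light-tailed flow satisfies this for every such $\nu$.) Then
$$\mathbb P\Big(\max_{0\le s\le t\le n}|\tilde A_i[s,t)|>y\Big)\le Cny^{-\nu},\qquad \mathbb P(\Theta_i(t)>y)\le Cy^{1-\nu}.$$

(b) If $\lambda_i>5/2$, then $\mathbb P\big(A_i[0,t)<\tfrac52t-y\text{ for some }t\ge0\big)\le e^{-cy}$.

(c) If flow $i$ has tail index $\nu$ and $J$ is an interval of length $y$, then $\mathbb P(\tilde A_i[0,n)\in J)\le Cyn^{-1/\nu}$. For fixed $K$, this probability is at least $cyn^{-1/\nu}$ whenever $J\subset[-Kn^{1/\nu},Kn^{1/\nu}]$ and $n,y$ are large enough.

*Proof.* (a) We may assume that $ny^{-\nu}$ is small. Truncating the arrivals at $y$ changes one of them with probability $O(ny^{-\nu})$. It shifts the mean of the sum by $O(ny^{1-\nu})\le y/4$, and leaves variance $O(ny^{2-\nu})$. Kolmogorov's inequality gives the first bound. For the second, apply the first to the ranges $t-s\le y$ and $2^{k-1}y<t-s\le2^ky$, and sum over $k\ge1$.

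(b) For small $c>0$, $\exp\{c(\frac52t-A_i[0,t))\}$ is a supermartingale.

(c) Let $h$ be the span of the distribution. Gnedenko's local limit theorem [IL71, Theorem 4.2.1] states that
$$h^{-1}n^{1/\nu}\,\mathbb P(A_i[0,n)=m)-f\big((m-n\lambda_i)n^{-1/\nu}\big)\to0,$$
uniformly over $m\in h\mathbb Z$. Here $f$ is a stable density of index $\nu$, which is bounded, continuous, and everywhere positive because $\nu\in(1,2)$. Sum over the lattice points concerned. ∎

### 2.4 Stability and delay stability

**Lemma 2: (Stability)** The chain $Q(t)$ reaches the empty state almost surely, and that state is aperiodic and positive recurrent.

*Proof.* Mode 0 serves every queue at least $1/3$ faster than its arrival rate. Hence the chosen schedule satisfies $Q\cdot(\lambda-S)\le-\|Q\|/3$. For $Q\ne0$, the one-step increment of $\|Q\|$ is at most
$$\frac{Q\cdot(A-S)}{\|Q\|}+\min\Big\{\frac{\|A\|^2+\|S\|^2}{2\|Q\|},\ 2\|A\|+\|S\|\Big\}.$$
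The expectation of the minimum tends to zero as $\|Q\|\to\infty$, by dominated convergence. The chain lives on a lattice, so Foster's criterion applies. A long enough run without arrivals empties the system from any state and keeps it empty. ∎

The tagged queue is **delay stable** if the expected steady-state delay of its packets is finite. By Little's law, this is equivalent to $\mathbb E[Q_0]<\infty$ in steady state.

Define $\beta_c$ by
$$\frac1{\beta_c}=3-6a+\frac5\alpha=\frac{401}{410}.$$

**Theorem 1:** For the system and traffic described above, and for every $\lambda\in\mathcal U$, the tagged queue is delay stable if and only if $\beta<\beta_c$.

The proof uses the values of $a,\alpha\in(1,2)$ only through the strict inequalities
$$1<\beta_c<\alpha,\qquad 8-6a-a/\alpha<0,\qquad 12-6a-5\alpha<0.\tag{4}$$
The theorem therefore also holds for all nearby $(a,\alpha)$, with the corresponding $\beta_c$.

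### 2.5 Two sample path lemmas

We use Lindley's bound in the following form. If $V(t+1)\le\max\{V(t),K\}+\zeta(t)$ on $[t_0,t_1)$, then
$$V(t_1)\le\max\Big\{V(t_0)+\zeta[t_0,t_1),\ K+\max_{t_0\le s<t_1}\zeta[s,t_1)\Big\}.\tag{5}$$

**Lemma 3: (Scheduling decisions)**

(a) If $H_j>1000N$, then mode 0 is not used. If also $H_j\ge\frac32H_i$ for all $i\ne j$, then mode $j$ is used.

(b) If $\bar S$ is used, then $Q_0\le\kappa G$. If mode 6 is used and $Q_0<\kappa G$, then $\bar S$ is used.

(c) At any time after the system has been empty,
$$H_j\le20+\Theta_{H_j},\qquad \sum_{j}(H_j+F_j)\le260+\sum_j(\Theta_{H_j}+\Theta_{F_j}),$$
and every queue $i$ in a triple satisfies $X_i\le4F_1+100+\Theta_i+4\Theta_{F_1}$.

*Proof.* (a) Subtract $Q_0+20\sum_mH_m$ from all weights. Mode $j$ then contains a schedule of weight at least $H_j$, while mode 0 has weight at most $100N$. Under the second hypothesis, the schedules of any other mode $i\ge1$ have weight at most
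$$H_i+2\eta\sum_mH_m+100N\le(\tfrac23+12\eta+\tfrac1{10})H_j<H_j.$$

(b) The weight of the schedule associated with $\ell$, minus the weight of $\bar S$, equals $Q_0-\kappa\ell(Q)$.

(c) Each bound follows from (5). For the first, every switch is always offered at least 20 units of service.

For the second, it suffices to show that at least 20 units leave the switches and timers whenever one of these twelve queues has length at least 20. This is clear if that queue is a switch. If all switches are shorter than 20, then a schedule of mode $m\ge1$ outweighs mode 0 by at most $21-19\sum_{i\le m}F_i$. So any timer of length at least 20 is served at rate 20.

For the third, let $V=X_i-4F_1$. Then
$$V(t+1)\le\max\{V(t),100\}+A_i(t)-4A_{F_1}(t)+8\eta.$$
This is immediate if $X_i(t)<100$. Otherwise, mode 0 removes 100 units from $X_i$ and at most 20 from $F_1$, and the other modes remove at most $2\eta$ from $F_1$. Finally, $(\lambda_i+0.1)-4(\lambda_{F_1}-0.1)+8\eta<0$. ∎

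The next lemma is the core of the construction. In mode $j\in\{1,\dots,5\}$, Max-Weight equalizes two queues of each triple. Modulo $\mathbf 1$, this acts as the orthogonal projection $P_j$ onto the line perpendicular to $\mathbf 1$ and $n_j$.

Put $p_5=w$ and $p_j=P_jp_{j+1}$ for $j\le4$. With $v=(2,-1,-1)$, we get
$$p_1=-\frac v{16},\quad p_2=-\frac w8,\quad p_3=\frac{v-w}4,\quad p_4=\frac v2,\quad p_5=w.$$
For durations $\tau_1,\dots,\tau_5$, let
$$\bar p=\sum_{j=1}^5\tau_jp_j=\Big(\tau_5-\frac{\tau_3}4-\frac{\tau_2}8\Big)w-\frac{\tau_1-4\tau_3-8\tau_4}{16}\,v.\tag{6}$$
Three successive projections reverse the sign of $p_j$, which is why $\bar p$ can vanish for positive durations.

**Lemma 4: (Echo)** Let $\sigma_1<\dots<\sigma_6\le\sigma_7$, and let $I_j=[\sigma_j,\sigma_{j+1})$ have length $\tau_j$. Suppose that mode $j$ is used throughout $I_j$ for $j\le6$, and that $b/200\le\tau_j\le3b$ for $j\le5$. Let $1\le y\le\eta b$, and consider a triple whose flows satisfy
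$$A_i[\sigma_1,t)\ge\tfrac52(t-\sigma_1)-y,\qquad \sigma_1\le t\le\sigma_7.\tag{7}$$

(a) For each $t$ with $\sigma_6\le t\le\sigma_7$, there is a $\theta\in[1.9,2.1]$ such that
$$Z(t)=Z(\sigma_5)+w\cdot A[\sigma_5,t)-\theta(t-\sigma_6).$$

(b) Suppose also that its three queues satisfy $X_i(\sigma_1)\le y$, and that $|\tilde A_i(I_j)|\le\eta b$ and $\Theta_i(\sigma_{j+1})\le y$ for $j\le4$. Then
$$\Big|Z(\sigma_5)-\sum_{j=1}^4p_j\cdot A(I_j)\Big|\le Cy.$$

*Proof.* Each queue of the triple is offered at most 2 units per slot, so (7) gives $X_i(t)\ge(t-\sigma_1)/2-y$. Service can therefore be wasted only in the first $7y$ slots of $I_1$, and at most $14y$ units are wasted at each queue. Part (a) follows, because $w\cdot S=0$ in mode 5 and $|w\cdot S-2|\le4\eta$ in mode 6.

For (b), let $\hat X$ be the projection of $X$ onto $\mathbf 1^\perp$. We show by induction that $\|\hat X(\sigma_j)\|\le40j\eta b$. This holds for $j=1$. Suppose that it holds for some $j\le4$, so that
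$$|n_j\cdot X(\sigma_j)|\le160\sqrt2\,\eta b\le\tau_j.$$
During $I_j$, of the two queues compared by $n_j$, the longer is offered 2 units and the shorter none. Hence both choices of $V=\pm n_j\cdot X$ satisfy
$$V(t+1)\le\max\{V(t),4\}-2\pm n_j\cdot A(t).$$
The increments $-2\pm n_j\cdot A(t)$ sum to at most $2y-(\sigma_{j+1}-s)$ over $[s,\sigma_{j+1})$. By (5), $|n_j\cdot X(\sigma_{j+1})|\le4+2y\le6y$.

Since $P_j(\mathbf 1\pm n_j)=0$, we obtain
$$\hat X(\sigma_{j+1})=P_j\big(\hat X(\sigma_j)+A(I_j)\big)+\mathcal E_j,\qquad \|\mathcal E_j\|\le14\sqrt3\,y+\frac{6y}{\sqrt2}\le29y.\tag{8}$$
Also $|A_i(I_j)-3\tau_j|\le5\eta b$, so $\|P_jA(I_j)\|\le9\eta b$. This completes the induction. Iterating (8) and taking the inner product with $w$ proves (b). ∎

## 3. Delay Instability Region

**Proposition 1:** If $\lambda\in\mathcal U$ and $\beta\ge\beta_c$, then the tagged queue is delay unstable. In particular, this holds when the free flow is light-tailed.

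We first describe the scenario behind the result. The six switches receive bursts of order $b$, each larger than the last, and these force modes $1,\dots,6$ in turn. When mode 6 begins, the reading of a triple is close to $\sum_jp_j\cdot A(I_j)$, whose mean is $\bar p\cdot\lambda$.

If the bursts are timed so that $\bar p\approx0$, all these means nearly vanish, *whatever the rates are*. The sensor readings are then fluctuations of order $x=b^{1/\alpha}$, and they are all positive with probability bounded away from zero. If they also exceed $|Z^*|$, the tagged queue is blocked for order $x$ slots.

There are about $b^3x^2$ suitable timings. Each has probability about $b^{-6a}$ and contributes an area of order $x^2$ under $Q_0$.

*Proof.* Let $Q(0)=0$, and let $b$ range over large powers of 2. Put
$$x=b^{1/\alpha},\qquad x_*=\max\{x,b^{1/\beta}\},\qquad u=\lfloor\kappa x\rfloor,\qquad M=1000\Lambda b.$$

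**Step 1: the scenario and its probability.**
Call $\tau\in\mathbb N^5$ *tuned* if
$$\tau_2,\tau_3,\tau_4\in\Big[\frac b{15},\frac b{10}\Big],\qquad|\tau_1-4\tau_3-8\tau_4|\le x,\qquad\Big|\tau_5-\frac{\tau_3}4-\frac{\tau_2}8\Big|\le x.$$
There are at least $cb^3x^2$ tuned vectors. Each satisfies $\tau_j\ge b/41$, $\sum_j\tau_j\le1.6b$, and $\|\bar p\|_1\le5x$. Fix one, and set $\sigma_1=1$, $\sigma_{j+1}=\sigma_j+\tau_j$ for $j\le5$, and $\sigma_7=\sigma_6+u<2b$. Let $I_j=[\sigma_j,\sigma_{j+1})$.

Let $\mathcal H(b,\tau)$ be the following event. For every $j$, switch $j$ receives between $4^jM$ and $1.5\cdot4^jM$ units in slot $\sigma_j-1$, and at most $3b$ units in total in the other slots of $[0,2b)$. Then $\mathbb P(\mathcal H(b,\tau))\ge cb^{-6a}$. These events are disjoint for distinct pairs $(b,\tau)$, because the size of the first burst determines $b$, and the burst times then determine $\tau$.

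Let $\mathcal N(b,\tau)$ be the event that the other flows satisfy the following conditions.

- (N1) Every timer or triple flow has $|\tilde A_i(I_j)|\le\eta b$ and $\Theta_i(\sigma_j)\le\sqrt b$ for $j\le5$, and $A_i(I_6)\le4u$. Every timer also has $\Theta_i(\sigma_6)\le\sqrt b$. The tagged flow has $A_0(I_6)\ge u/3$.
- (N2) Every triple satisfies (7) with $y=\sqrt b$.
- (N3) Every sensor has $\sum_{j\le5}p_j\cdot A^{g,k}(I_j)\ge10x$.
- (N4) The mask has $|\sum_{j\le5}p_j\cdot A^*(I_j)|\le x$.

This event is independent of $\mathcal H(b,\tau)$. We claim that, uniformly over tuned $\tau$,
$$\mathbb P(\mathcal N(b,\tau))\ge c\,x/x_*.\tag{9}$$
Since $\bar p\perp\mathbf 1$, the sums in (N3) and (N4) have means of absolute value at most $10\eta x$. Note also that $\sum_j\|p_j\|_1<8$.

Set aside the arrivals of the free flow during $I_5$. The parts of (N1) that do not involve them hold with probability tending to one, by Lemma 1(a).

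Each triple has fifteen independent centered sums $\tilde A_i(I_j)$, $j\le5$. For each sensor, require that $\tilde A_1(I_5)\in[20x,21x]$ and that the other fourteen lie in $[-x,x]$. This implies (N3). For the mask, require that the fourteen sums other than $\tilde A^*_1(I_5)$ lie in $[-x_*/20,x_*/20]$. By Lemma 1(a),(c), these requirements hold together with probability bounded away from zero.

Given all of this, (N4) asks that $\tilde A^*_1(I_5)$ lie in an interval of length $2x$ whose center is within $x_*/2$ of zero.

- If $\beta\le\alpha$, this has conditional probability at least $cx/x_*$, by Lemma 1(c).
- If $\beta>\alpha$, then $x_*=x$. The interval contains $[-x/2,x/2]$, and the probability tends to one by Lemma 1(a).

In both cases the remaining part of (N1) follows, since $x_*=o(b)$. Finally, (N2) fails with probability at most $48e^{-c\sqrt b}$. This proves (9).

**Step 2: the six modes are used in order.**
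We now work on $\mathcal H(b,\tau)\cap\mathcal N(b,\tau)$. Up to time $\sigma_7$ we have $N\le300b$. Switch $j$ has length at most $3b$ before $\sigma_j$. From $\sigma_j$ to $\sigma_7$, its length lies between $4^jM-44b$ and $1.5\cdot4^jM+3b$. By Lemma 3(a), mode $j$ is used throughout $I_j$. Moreover, the forms (1) exceed $b$ throughout $I_6$.

Timer $j$ is offered 20 units per slot during $[1,\sigma_j)$, so $F_j(\sigma_j)\le20+\sqrt b$. It then receives no service until $\sigma_6$. Hence
$$\Big|F_j(t)-\sum_{i=j}^5\tau_i\Big|\le6\eta b,\qquad t\in I_6,\quad 1\le j\le6.$$
Throughout $I_6$, the forms (2) are therefore at least $b/41-0.016b-13\eta b>b/200$.

**Step 3: the tagged queue is blocked.**
Apply Lemma 4 with $y=2\sqrt b$, noting that $X_i(\sigma_1)=A_i(0)\le\Theta_i(\sigma_1)+4$. Since $\sqrt b=o(x)$, conditions (N3) and (N4) give
$$Z^{g,k}(\sigma_6)\ge9x,\qquad|Z^*(\sigma_6)|\le2x.$$
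During $I_6$, each reading changes by at most $16u\le x$. Together with Step 2, this shows that $G\ge5x$ throughout $I_6$.

The tagged queue is served in every slot of $[1,\sigma_6)$, so $Q_0(\sigma_6)\le1$. Thus $Q_0\le1+u<\kappa G$ throughout $I_6$. By Lemma 3(b), $\bar S$ is used in all these slots, and $Q_0(\sigma_7)\ge u/3$.

**Step 4: the expected queue length is infinite.**
Let $T$ be the first return time to the empty state. In our scenario $T>\sigma_7$. Since $Q_0$ falls by at most one per slot, $\sum_{t<T}Q_0(t)\ge cx^2$. Summing over the disjoint scenarios gives
$$\mathbb E\Big[\sum_{t=0}^{T-1}Q_0(t)\Big]\ge c\sum_b b^3x^2\cdot b^{-6a}\cdot\frac x{x_*}\cdot x^2=c\sum_b b^{\,1/\beta_c-\max\{1/\alpha,\,1/\beta\}}.$$
The exponent is nonnegative, so the sum over powers of 2 diverges. By Lemma 2, $\mathbb E[T]<\infty$. The steady-state mean of $Q_0$ is the ratio of these two expectations, and is therefore infinite. ∎

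## 4. Delay Stability Region

**Proposition 2:** If $\lambda\in\mathcal U$ and the free flow has tail index $\beta<\beta_c$, then the tagged queue is delay stable.

A heavier free flow spreads $Z^*$ over a range of order $b^{1/\beta}$, which makes the scenario of Section 3 less likely. We must also show that no other scenario takes its place.

The forms (1) and (2) ensure that, apart from rare exceptions, blocking is preceded by six well separated bursts in the right order. If $\bar p$ is far from zero, then each group contains a sensor with a negative mean reading, and all five groups need unusual arrivals to overcome it. Bursts of the free flow cannot help, because they leave the sensors unaffected while the switches dictate the mode.

*Proof.* Consider the stationary system on $t\in\mathbb Z$, and let $B$ be the event that $\bar S$ is used in slot 0. For $k\ge1$, equating the rates of crossings between levels $k$ and $k+1$ gives
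$$(1-\lambda_0)\,\mathbb P(Q_0(0)=k+1;\,B^c)=\lambda_0\,\mathbb P(Q_0(0)=k;\,B).$$
So it suffices to show that $\mathbb E[Q_0(0);B]<\infty$.

On $B$, Lemma 3(b) shows that all the forms (1)–(3) are nonnegative at time 0, and that $Q_0(0)\le F_1(0)$. Let $B_b=B\cap\{b\le F_1(0)<2b\}$. It is enough to prove that
$$\mathbb E[Q_0(0);B_b]\le Cb^{-c}\tag{10}$$
for all large powers $b$ of 2. As before, $x=b^{1/\alpha}$.

We study the *window* $[-3b,0)$. At most 4920 units leave the timers and triples in one slot. Hence, on $B_b$,
$$H_j(0)\ge\Lambda N(0)\ge\Lambda b,\qquad N(t)\le15000\,N(0)\quad\text{for }-3b\le t\le0.\tag{11}$$

Define the *roughness* of flow $i$ by
$$\rho_i=\Theta_i(-3b)+\max_{-3b\le s\le t\le0}|\tilde A_i[s,t)|.$$
Then $\Theta_i(t)\le\rho_i$ for $-3b\le t\le0$. With $\nu$ as in Lemma 1(a),
$$\mathbb P(\rho_i>y)\le Cby^{-\nu},\qquad1\le y\le b.\tag{12}$$
For each group of sensors take the largest roughness among its nine flows, and let $\rho$ be the smallest of these five numbers. By independence,
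$$\mathbb P(\rho>y)\le C(x/y)^{5\alpha},\qquad1\le y\le b.\tag{13}$$

For $-3b<\sigma\le0$, let $J_j(\sigma)$ be the event that switch $j$ receives at least $b$ units in slot $\sigma-1$, and that its flow has roughness at most $x$ once this arrival is replaced by its mean. Clearly $\mathbb P(J_j(\sigma))\le Cb^{-a}$. Call the window *regular* if every timer has roughness at most $x$ and, for every $j$, some $J_j(\sigma_j)$ occurs. We split $B_b$ into three cases.

**Case 1: the window is not regular.**
By (11) and Lemma 3(c), $B_b$ implies the six independent events $E_j=\{\Theta_{H_j}(0)>b\}$. Each has probability at most $Cb^{1-a}$. Independently of them, some timer has roughness above $x$ with probability at most $Cbx^{-a}$, by (12).

Suppose that no timer does. Then every switch receives at least $21b$ units in the window. Otherwise (11) would give $H_j>1000N$ throughout the window for some $j$, and mode 0 would never be used. That would give $F_1(0)\ge3b(1-3\eta)-x>2b$, a contradiction.

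Consider the event that switch $j$ receives at least $21b$ units in the window but no $J_j(\sigma)$ occurs. There are two possibilities.

- Some arrival in the window is at least $b$, and the flow with that arrival replaced has roughness above $x$. For a given slot these two events are independent, and (12) holds for the modified flow by splitting the window at that slot. The probability is at most $Cb\cdot b^{-a}\cdot bx^{-a}$.
- All arrivals in the window are below $b$. Then the cumulative arrivals first reach $10b$ at a value below $11b$, and must gain another $10b$. By the strong Markov property and Lemma 1(a), the probability is at most $Cb^{2(1-a)}\le Cb^{1-a}\cdot bx^{-a}$.

We multiply by the probabilities of the other five events $E_i$, and use $Q_0(0)<2b$. The contribution of Case 1 to (10) is at most
$$Cb\cdot b^{6(1-a)}\cdot bx^{-a}=Cb^{8-6a-a/\alpha}.$$
The exponent is negative by (4).

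**Case 2: the window is regular and $\rho>\eta b/200$.**
The variable $\rho$ is independent of the events $E_j$. By (13), the contribution is at most
$$Cb\cdot b^{6(1-a)}\cdot b^{5(1-\alpha)}=Cb^{12-6a-5\alpha}.$$
This exponent is also negative by (4).

**Case 3: the window is regular and $\rho\le\eta b/200$.**

*The order of the bursts.* Within the window, $H_j(t)\le20+x$ for $t<\sigma_j$, and $|H_j(t)-H_j(0)|\le70b$ for $t\ge\sigma_j$. We also have $H_{j+1}(0)\ge2H_j(0)$. By (11) and Lemma 3(a), the mode used at any time $t$ with $\min_j\sigma_j\le t\le0$ is $\max\{j:\sigma_j\le t\}$.

Let $\sigma'_j=\min_{i\ge j}\sigma_i$. Lemma 3(c) bounds every timer by $260+12x$ at time $\sigma'_1-1$, and hence by $14x$ at time $\sigma_1'$. Timer $j$ is offered 20 units per slot during $[\sigma'_1,\sigma'_j)$, so $F_j(\sigma'_j)\le15x$. Afterwards it is offered at most $2\eta$ per slot. Therefore
$$|F_j(0)+\sigma'_j|\le7\eta b.$$
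Since the forms (2) are nonnegative,
$$\sigma'_{j+1}-\sigma'_j\ge b/100-14\eta b\ge b/200.$$
The $\sigma'_j$ are thus strictly increasing, which forces $\sigma'_j=\sigma_j$. The hypotheses of Lemma 4 on modes and durations now hold with $\sigma_7=0$, and $F_1(\sigma_1)\le14x$. Put $u=-\sigma_6$.

*The timing of the bursts.* Let $y$ be the smallest of $x,2x,4x,\dots$ that is at least $\rho$. Then $100y\le\eta b$. Choose a group $g$ whose nine flows have roughness at most $y$. By Lemma 3(c), its queues have length at most $100y$ at time $\sigma_1$. Both parts of Lemma 4 therefore apply, with $100y$ in place of $y$. Since $|w\cdot\lambda^{g,k}|\le5\eta$, they give
$$Z^{g,k}(0)\le\bar p\cdot\lambda^{g,k}-u+Cy,\qquad k=1,2,3.$$
The three coordinates of $\bar p$ sum to zero, so $\bar p\cdot e_k\le-\|\bar p\|_1/4$ for some $k$. For this $k$, and for every $\lambda\in\mathcal U$,
$$\bar p\cdot\lambda^{g,k}\le\eta\,\bar p\cdot e_k+\frac\eta8\|\bar p\|_1\le-\frac\eta8\|\bar p\|_1.$$
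On the other hand, Lemma 3(b) gives $Q_0(0)/\kappa+|Z^*(0)|\le Z^{g,k}(0)$. Hence, for a constant $C_1$,
$$Q_0(0)+|Z^*(0)|+\|\bar p\|_1+u\le C_1y.\tag{14}$$
By (6), once $\tau_2,\tau_3,\tau_4$ are given, (14) confines each of $\tau_1,\tau_5,u$ to an interval of length $O(y)$. So $(\sigma_1,\dots,\sigma_6)$ belongs to a deterministic set of at most $Cb^3y^3$ vectors, each with $\sigma_5\le-b/200$.

*The effect of the free flow.* By Lemma 1(b), outside an event of probability at most $Cbe^{-c\sqrt b}$, the mask satisfies (7) with $\sqrt b$ in place of $y$, for every possible $\sigma_1$. The exceptional event is negligible in (10). Outside it, Lemma 4(a) and (14) imply
$$\big|Z^*(\sigma_5)+w\cdot A^*[\sigma_5,0)\big|\le4C_1y.\tag{15}$$

Now fix $y$ and a deterministic vector $(\sigma_1,\dots,\sigma_6)$ from the set above. The arrivals of the free flow during $[\sigma_5,0)$ are independent of the collection formed by $Q(\sigma_5)$ and all the other flows. Given that collection, Lemma 1(c) bounds the probability of (15) by $Cyb^{-1/\beta}$.

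The event $\bigcap_jJ_j(\sigma_j)$ has probability at most $Cb^{-6a}$. Independently of it, $\rho$ produces the given value of $y$ with probability at most $C(x/y)^{5\alpha}$, by (13). Since $Q_0(0)\le C_1y$, the remaining contribution to (10) is at most
$$C\sum_{y=x,2x,4x,\dots}y\cdot b^3y^3\cdot b^{-6a}\cdot\Big(\frac xy\Big)^{5\alpha}\cdot\frac y{b^{1/\beta}}\ \le\ Cb^{3-6a-1/\beta}x^5=Cb^{1/\beta_c-1/\beta}.$$
The series converges because $5\alpha>5$. The final exponent is negative because $\beta<\beta_c$. This proves (10). ∎

Propositions 1 and 2 prove Theorem 1. In particular, at every $\lambda\in\mathcal U$, any monotone criterion gives the wrong answer for $\beta=1.01$ or for $\beta=1.5$. For the jumping fluid criteria we can say which answer is wrong.

We recall the definitions of [ST23]. Let $\gamma_i=\sup\{\gamma:\mathbb E[A_i(0)^{1+\gamma}]<\infty\}$. Consider Max-Weight fluid trajectories that start from zero and have $k_i$ upward jumps in coordinate $i$, where $\sum_i\gamma_ik_i\le1$. Their arrival rates may vary in time, piecewise constantly, within distance $\epsilon$ of $\lambda$. The **$\epsilon$-JF condition** holds for a queue if all these trajectories keep it at zero.

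By [ST23, Theorem 5.1], this condition holds for some $\epsilon>0$ if and only if the queue is robustly delay stable. Robust delay stability implies, in particular, a bounded expected queue length from an empty start, for IID arrivals with rates $\lambda$ and exponents $\gamma_i$. That paper takes the set of schedules to be closed under setting entries to zero. Adding those schedules to ours changes only the tie-breaking rule.

**Corollary 1:** For every $\lambda\in\mathcal U$ and every $\beta$, the tagged queue satisfies the $0$-JF condition, and violates the $\epsilon$-JF condition for every $\epsilon>0$.

*Proof.* Replacing the free flow by a bounded one only removes trajectories. So if the $\epsilon$-JF condition held for some $\epsilon>0$, it would also hold for a bounded free flow. The theorem just quoted and Fatou's lemma would then contradict Proposition 1.

Suppose next that an admissible trajectory $q$ with $\epsilon=0$ has $q_0(t_0)>0$. Start the discrete system empty at time $-n^2$. Feed it the deterministic amount $\lambda$ in each slot, plus the jumps of $q$, with their sizes and times multiplied by $n$ and their times rounded.

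Under constant arrivals, a Max-Weight trajectory stays within a fixed distance of the fluid trajectory with the same initial state [STG20, Theorem 2]. The fluid model is also Lipschitz in time, nonexpansive, and invariant under scaling [STG20, Sections 1.3 and 2.3]. Applying these facts between consecutive jumps gives $Q_0(\lfloor nt_0\rfloor)=nq_0(t_0)+O(1)$.

Hence, for large $n$, the schedule $\bar S$ is used at some time at which $cn\le Q_0\le F_1\le Cn$. Take this time as the origin, and choose $b$ with $b\le F_1<2b$. The sample path arguments of Proposition 2 apply, since they do not require integer arrivals.

By (11) and Lemma 3(c), all six switches have jumped. This uses $0.9$ of the jump budget. The remainder allows no further switch jump, no timer jump, and at most four sensor jumps. So the timers have roughness zero, and $\rho=0$. As shown in Case 1, each switch receives at least $21b$ units in the window, so its only jump lies there and the window is regular. Now (14) gives $Q_0\le C_1b^{1/\alpha}=o(n)$, a contradiction. ∎

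## 5. Discussion

In the three-queue system of [MMT12], a fluid calculation finds the delay stability region up to its boundary, and heavy-tailed traffic can only cause harm. Theorem 1 shows that neither property extends to all switched queueing systems. It also shows that the time-varying perturbations in [ST23] do more than remove boundary cases: they change the answer on an open set of rates. A general method for IID traffic has to account for fluctuations below the fluid scale, and for the possibility that one flow's fluctuations hide those of another.

The example has clear limits. Its schedules use several service rates, as in [ST23], whereas those of [MMT12] take values in $\{0,1\}$. Its tail indices are close to 1, because the scenario must pay for six bursts and two timing constraints. The set $\mathcal U$ is small, and we have not tried to optimize the constants or the number of queues. We do not know whether the same behavior can occur on an open set of rates with $\{0,1\}$-valued schedules, or in a system with only one heavy-tailed flow.

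## References

[BM15] J. Blanchet and K. Murthy. Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes. *Queueing Systems*, 2015. arXiv:1502.04431.

[DHV04] J. G. Dai, J. J. Hasenbein, and J. H. Vande Vate. Stability and instability of a two-station queueing network. *Annals of Applied Probability* 14(1), 2004.

[H50] E. L. Hahn. Spin echoes. *Physical Review* 80, 1950.

[IL71] I. A. Ibragimov and Yu. V. Linnik. *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, 1971.

[MMT12] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Delay stability regions of the Max-Weight policy under heavy-tailed traffic. arXiv:1207.5746, 2012.

[MMT18] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Delay analysis of the Max-Weight policy under heavy-tailed traffic via fluid approximations. *Mathematics of Operations Research* 43:460–493, 2018.

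[ST23] A. Sharifnassab and J. N. Tsitsiklis. Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic. *Stochastic Systems*, 2023. Cited by the numbering of arXiv:2111.07420.

[STG20] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. *Stochastic Systems*, 2020. Cited by the numbering of arXiv:1810.09180.

[TE92] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37(12), 1992.

[W80] W. Whitt. The effect of variability in the GI/G/s queue. *Journal of Applied Probability* 17, 1980.
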